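\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pbb}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dn}{{\mathcal{D}_n}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scap}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Exponential Convergence Rates for SVM}
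\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines can approach the Bayes risk exponentially fast, even when the label noise comes arbitrarily close to a coin flip.
This theorem of Cabannes and Vigogna was proved with a H\"older inequality in Lorentz spaces and a uniform deviation bound based on Rademacher complexity.
Are these tools needed?
We give a one-page proof that uses neither.
Once a test point is fixed, the hinge loss can be replaced by an explicit affine minorant.
A mistake at that point then forces a single average of independent vectors away from its mean, and Hoeffding's inequality concludes.
The exponent is explicit, and the constant in the source condition is sharp.
\end{abstract}

\section{INTRODUCTION}

In binary classification, an input $X\in\X$ and a label $Y\in\Y=\{-1,1\}$ follow an unknown distribution $\rho$, and a rule $f:\X\to\Y$ is judged by its risk $\cR(f)=\Pbb(f(X)\neq Y)$.
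With $\eta(x)=\E[Y\mid X=x]$, the best rule is $f^*=\sign\eta$, and
\begin{equation}\label{eq:excess}
  \cR(f)-\cR(f^*)=\E\big[|\eta(X)|\,\ind{f(X)\neq f^*(X)}\big].
\end{equation}
Given samples $\Dn=(X_i,Y_i)_{i\leq n}\sim\rho^{\otimes n}$, one asks how quickly a learning method drives this quantity to zero.
We first recall what is known for support vector machines (SVM) and which earlier ideas we draw on.

\subsection{Surrogate Methods and Uniform Convergence}

An SVM \citep{Cortes1995} predicts with the sign of a real-valued function $g$, trained on the hinge loss
\[
  L(z,y)=(1-yz)_+,\qquad \cR_S(g)=\E[L(g(X),Y)].
\]
The surrogate risk $\cR_S$ is minimized by $g^*=\sign\eta$, where it equals $\E[1-|\eta(X)|]$.
The standard analysis bounds the gap between empirical and true surrogate risks over a whole class of functions \citep{Bartlett2002}.
It then returns to $\cR$ through a calibration inequality \citep{Zhang2004,Bartlett2006}, and yields polynomial rates.

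\subsection{Exponential Rates}

Exponential rates were obtained by \citet{Koltchinskii2005} and \citet{Audibert2007} for problems where $\eta$ is regular and stays away from zero.
\citet[Theorem 1]{Cabannes2023} showed that SVM need neither property.
Their argument, which also appears in \citet[Chapter 6]{Cabannes2022}, is the only one we know for this result.
It has two parts.
The first bounds the excess hinge risk from below by a weak-$L^q$ distance to $g^*$, using a H\"older inequality in Lorentz spaces, and shows that this distance is large for a Lipschitz function that makes a mistake.
The second controls the surrogate risk of the estimator through Rademacher complexity, the contraction principle, McDiarmid's inequality and Hoeffding's inequality.

\subsection{Linearization Arguments}

Convexity can sometimes stand in for empirical process theory.
For penalized kernel methods, strong convexity bounds the distance between the empirical and population solutions by the deviation of an average of vectors \citep{Zhang2001,Steinwart2008}.
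The estimator considered here is norm-constrained, and its objective is not strongly convex.
For such problems, \citet{Carmon2023} linearize at the population minimizer and treat the remainder by a covering argument.
In a study of corrupted data, \citet{Talwar2020} uses optimality conditions to show that hinge loss minimizers classify well-surrounded points correctly.

\subsection{Contribution}

We prove the theorem of Cabannes and Vigogna without Lorentz spaces, symmetrization, contraction, bounded differences or coverings.
The only concentration result used is Hoeffding's inequality for vectors, whose short proof is included.

Three ingredients are borrowed.
The observation that a Lipschitz function with one wrong sign pays for it on a whole ball is due to \citet{Cabannes2023}.
Treating one test point at a time follows \citet[Lemma 3.6 and Proposition 3.7]{Audibert2007}.
Writing the hinge loss as a maximum of affine functions is the usual SVM duality.
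What we add is an explicit choice of dual weights attached to the test point, which leaves no nonlinear remainder to control.

\paragraph{Outline.}
By \eqref{eq:excess}, it suffices to bound the probability of a mistake at a fixed point $x_0$.
For any weight $w(x,y)\in[0,1]$,
\begin{equation}\label{eq:minorant}
  L(g(x),y)\;\geq\;w(x,y)\,(1-yg(x)),
\end{equation}
and the right-hand side is affine in $g$.
We keep full weight near $x_0$.
Elsewhere, we lower the weight of the likelier label until the two labels cancel.
In expectation, the resulting affine loss of any $g$ that errs at $x_0$ exceeds the hinge loss of a good reference function by a fixed amount.
On the sample, the affine loss of the SVM is at most the hinge loss of that reference.
So a mistake at $x_0$ requires the empirical coefficients of one affine function to be far from their expectation.

\section{EXPONENTIAL RATES FROM AN AFFINE LOSS}

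This section states two lemmas and the theorem.
Appendix \ref{app:proofs} proves all three in full.
Throughout, $\X$ is a separable metric space, $\cB(x,\varepsilon)$ is a closed ball, and $\rho_\X$ is the law of $X$.
The value of $\sign 0$ may be either label.

\subsection{A Minorant for the Hinge Loss}

The distribution is subject to two conditions, which are Assumptions 2 and 3 of \citet{Cabannes2023}.
The first goes back to \citet{Mammen1999}.

\begin{assumption}[Weak low noise]\label{ass:noise}
  There are $A,p>0$ such that $\Pbb(0<|\eta(X)|<t)\leq(At)^p$ for all $t>0$.
\end{assumption}

The least admissible $A$ is the quantity written $\||\eta|^{-1}\|_{p,\infty}$ in that paper.

\begin{assumption}[Minimal mass]\label{ass:mass}
  Let $\X_y=\{x\in\supp\rho_\X : y\eta(x)>0\}$.
  There are $a,r,d>0$ such that $\rho_\X(\X_y\cap\cB(x,\varepsilon))\geq a\varepsilon^d$ for all $y\in\Y$, $x\in\X_y$ and $\varepsilon\in(0,r]$.
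\end{assumption}

For a Lipschitz constant $G\geq1/r$, the cost of a mistake will be
\begin{equation}\label{eq:delta}
  \Delta=\frac{q^2}{d+q}\,\frac{(aG^{-d})^{1/q}}{A},
  \qquad\text{where}\qquad q=\frac{p}{p+1}.
\end{equation}

\begin{lemma}[One weight detects all mistakes at a point]\label{lem:weight}
  Under Assumptions \ref{ass:noise} and \ref{ass:mass}, let $G\geq1/r$, $y_0\in\Y$ and $x_0\in\X_{y_0}$.
  There is a weight $w:\X\times\Y\to[0,1]$ such that every integrable $G$-Lipschitz function $g$ with $y_0g(x_0)\leq0$ satisfies
  \[
    \E\big[w(X,Y)(1-Yg(X))\big]\geq\cR_S(g^*)+\Delta.
  \]
\end{lemma}

\subsection{Reduction to a Single Average}

Let $\cH$ be a separable Hilbert space, $\varphi$ a $G_\varphi$-Lipschitz feature map into $\cH$, and $\sigma>0$ a bandwidth.
The rescaled map $\Phi(x)=\varphi(\sigma^{-1}x)$ is $G_\varphi/\sigma$-Lipschitz; on a general metric space, $\Phi$ may be any map with this property.
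As in the original proof, the features are bounded: $\norm{\Phi(X)}\leq\kappa$ almost surely (see Section \ref{sec:prior}).
For $M>0$, the model and the estimator are
\begin{equation}\label{eq:erm}
  \cG_{M,\sigma}=\{g_\theta=\scap{\theta}{\Phi(\cdot)} : \norm{\theta}\leq M\},
  \qquad
  g_\Dn\in\argmin_{g\in\cG_{M,\sigma}}\frac1n\sum_{i=1}^nL(g(X_i),Y_i),
\end{equation}
with any measurable choice of minimizer.
From now on $G=\max\{MG_\varphi/\sigma,\,1/r\}$, so that every function in the model is $G$-Lipschitz.
The last assumption asks that the approximation error be smaller than the cost of a mistake.

\begin{assumption}[Source condition]\label{ass:source}
  Some $\bar g\in\cG_{M,\sigma}$ satisfies $\gamma:=\cR_S(g^*)+\Delta-\cR_S(\bar g)>0$.
\end{assumption}

The randomness of the sample is handled by a special case of \citet[Theorem 3.5]{Pinelis1994}.

\begin{lemma}[Hoeffding's inequality for vectors]\label{lem:hoeffding}
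  Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable Hilbert space, with $\norm{\xi_i}\leq b$ almost surely.
  For all $t>0$,
  \[
    \Pbb\Big(\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\geq t\Big)\leq2\exp\Big(-\frac{nt^2}{2b^2}\Big).
  \]
\end{lemma}

The two lemmas combine into the main result.

\begin{theorem}[Exponential rates for SVM]\label{thm:main}
  Under Assumptions \ref{ass:noise}, \ref{ass:mass} and \ref{ass:source}, the estimator \eqref{eq:erm} satisfies, for every $n\geq1$,
  \[
    \E_\Dn\cR(\sign g_\Dn)-\cR(f^*)\leq2\exp(-cn),
    \qquad\text{with}\qquad c=\frac{\gamma^2}{32(1+M\kappa)^2}.
  \]
\end{theorem}

\subsection{Comparison with Prior Assumptions}\label{sec:prior}

We now check that Theorem \ref{thm:main} has the full strength of the original.
Nothing in this subsection is used to prove it.

The source condition of \citet{Cabannes2023} is
\begin{equation}\label{eq:original}
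  \cR_S(\bar g)-\cR_S(g^*)\leq\tfrac14A^{-1}c_0\,G^{-d/q},
\end{equation}
where $c_0$ is a constant whose existence their Lemma 2 asserts.
Condition \eqref{eq:original} implies Assumption \ref{ass:source} for every
\[
  c_0<c_*:=\frac{4q^2a^{1/q}}{d+q}.
\]

We have also made explicit two conventions of their proof.
First, their statement writes $MG_\varphi/\sigma$ for $G$, while their proof takes the maximum with $1/r$, as we do.
Second, their proof derives the boundedness of the features from Assumption \ref{ass:mass}.
This is valid when $\eta(X)\neq0$ almost surely.
Indeed, $\X_y$ contains at most $1/(ar^d)$ points at mutual distances greater than $2r$, so $\X_y$ and its image by $\Phi$ are bounded.
If $\{\eta=0\}$ has positive mass, boundedness on that set must be assumed; it holds for any bounded kernel.
Neither convention can be dropped, and $c_*$ cannot be increased.

\begin{proposition}[Sharpness]\label{prop:sharp}
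  The exponential rate can fail under Assumptions \ref{ass:noise} and \ref{ass:mass} and condition \eqref{eq:original} in each of the following cases:
  \begin{enumerate}
    \item[(i)] $c_0>c_*$, for any given $a,p>0$ and $d\geq1$;
    \item[(ii)] $G$ is replaced by $MG_\varphi/\sigma<1/r$, for any $c_0>0$;
    \item[(iii)] the features are unbounded on $\{\eta=0\}$, for any $c_0>0$.
  \end{enumerate}
\end{proposition}

The computation in the appendix of \citet{Cabannes2023} gives the value $c_0=c_*\,(1+q/d)^{-d/q}/(4q)$.
This is below $c_*$ whenever $p\geq1/3$.
For $p\leq1/10$ it is above $c_*$, so by (i) it has to be lowered.
The cause is the factor $1/2$ in their weak H\"older inequality, which is too large when $p<1$.

Finally, a particular distribution might admit a better constant than the general one.
Their Lemmas 1 and 2 serve to establish the hypothesis of the next proposition, with $\Delta'$ equal to twice the right-hand side of \eqref{eq:original}.
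Our argument therefore applies whenever that step is valid, whatever the value of $c_0$.

\begin{proposition}[Affine minorants lose nothing]\label{prop:minimax}
  Suppose that $\cR_S(g)\geq\cR_S(g^*)+\Delta'$ for each $g\in\cG_{M,\sigma}$ such that $yg(x)\leq0$ for some $y\in\Y$ and $x\in\X_y$.
  Then Theorem \ref{thm:main} holds with $\Delta'$ in place of $\Delta$.
\end{proposition}

Both propositions are proved in Appendix \ref{app:context}.

\section{LIMITATIONS}

\paragraph{What Is Lost by Fixing the Test Point?}
We bound the probability of a mistake at each point, which is all that the expected risk requires.
The original proof passes through a bound on the probability of a mistake anywhere, which our argument does not give directly.

\paragraph{Does the Argument Apply to Other Estimators?}
It relies on $g_\theta$ being linear in $\theta$, whereas uniform convergence also handles nonlinear Lipschitz classes.
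We treat the constrained SVM of the main theorem, and do not revisit the penalized variant that Cabannes and Vigogna state as a corollary.

\section{CONCLUSIONS}

Exponential convergence of SVM follows from one reweighting of the labels and one application of Hoeffding's inequality.
The kink of the hinge loss helps here, because it provides a range of affine minorants wide enough to cancel the contribution of all inputs far from the test point.
Other polyhedral losses are also maxima of affine functions, and it would be natural to look for similar weights in multiclass and structured prediction.

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:weight}}

Let $B=\X_{y_0}\cap\cB(x_0,1/G)$, and set
\[
  w(x,y)=\frac{1-|\eta(x)|}{1+|\eta(x)|}\quad\text{if $x\notin B$ and $y\eta(x)>0$},
  \qquad w(x,y)=1\quad\text{otherwise}.
\]
Given $X=x$, the label $y$ has probability $(1+y\eta(x))/2$.
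Outside $B$, both labels therefore have weighted probability $(1-|\eta|)/2$, and the conditional mean of $w\,(1-Yg)$ is $1-|\eta|$.
On $B$, it is $1-\eta g=1-|\eta|+|\eta|(1-y_0g)$.
Since $\cR_S(g^*)=\E[1-|\eta(X)|]$ and $y_0g(x)\leq G\dist(x,x_0)$,
\begin{align*}
  \E\big[w(X,Y)(1-Yg(X))\big]-\cR_S(g^*)
  &\geq\E\big[|\eta(X)|\,(1-G\dist(X,x_0))\,\ind{X\in B}\big]\\
  &=\int_0^1\!\!\int_0^\infty\Pbb\big(X\in\X_{y_0}\cap\cB(x_0,s/G),\ |\eta(X)|\geq t\big)\,dt\,ds\\
  &\geq\int_0^1\!\!\int_0^\infty\big(a(s/G)^d-(At)^p\big)_+\,dt\,ds\\
  &=\int_0^1\frac qA\big(a(s/G)^d\big)^{1/q}\,ds=\Delta.
\end{align*}
The third line uses Assumptions \ref{ass:noise} and \ref{ass:mass}, which apply because $\eta\neq0$ on $\X_{y_0}$ and $s/G\leq r$. \qed

\subsection{Proof of Lemma \ref{lem:hoeffding}}

Following \citet{Pinelis1994}, we bound the hyperbolic cosine of the norm.
Fix $\lambda>0$ and a vector $v$.
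We have $\norm{v+\xi_i}^2\leq U:=\norm{v}^2+b^2+2\scap{v}{\xi_i}$.
The variable $U$ lies between $(\norm v-b)^2$ and $(\norm v+b)^2$, and its mean is the midpoint of this interval.
The function $u\mapsto\cosh(\lambda\sqrt u)$ is a power series with positive coefficients, so it is increasing and convex on $[0,\infty)$.
Bounding it by its chord gives
\[
  \E\cosh(\lambda\norm{v+\xi_i})
  \leq\frac{\cosh(\lambda\norm v-\lambda b)+\cosh(\lambda\norm v+\lambda b)}2
  =\cosh(\lambda\norm v)\cosh(\lambda b).
\]
By independence and induction, $\E\cosh(\lambda\norm{\xi_1+\dots+\xi_n})\leq\cosh(\lambda b)^n\leq e^{n\lambda^2b^2/2}$.
Markov's inequality bounds the probability in the statement by $2e^{n\lambda^2b^2/2-n\lambda t}$.
Take $\lambda=t/b^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $y_0\in\Y$ and $x_0\in\X_{y_0}$, and take $w$ from Lemma \ref{lem:weight}.
Define a random vector in $\R\oplus\cH$ by
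\[
  Z=\big(w(X,Y)-L(\bar g(X),Y),\ -M\,w(X,Y)\,Y\,\Phi(X)\big),
\]
and let $\bar Z_n$ be the average of its values at the $n$ samples.
Both components of $Z$ have norm at most $1+M\kappa$, so $\norm{Z-\E Z}\leq2\sqrt2\,(1+M\kappa)$.
For $\norm\theta\leq M$, the vector $u_\theta=(1,\theta/M)$ has norm at most $\sqrt2$, and
\[
  \scap{u_\theta}{Z}=w(X,Y)(1-Yg_\theta(X))-L(\bar g(X),Y).
\]
Write $g_\Dn=g_{\hat\theta}$.
By \eqref{eq:minorant} and the minimality of $g_\Dn$,
\[
  \scap{u_{\hat\theta}}{\bar Z_n}\leq\frac1n\sum_{i=1}^n\big(L(g_\Dn(X_i),Y_i)-L(\bar g(X_i),Y_i)\big)\leq0.
\]
By Lemma \ref{lem:weight}, every $\theta$ with $\norm\theta\leq M$ and $y_0g_\theta(x_0)\leq0$ satisfies
\[
  \scap{u_\theta}{\E Z}\geq\cR_S(g^*)+\Delta-\cR_S(\bar g)=\gamma.
\]
If $y_0g_\Dn(x_0)\leq0$, both inequalities hold at $\hat\theta$, and Cauchy--Schwarz gives $\|\bar Z_n-\E Z\|\geq\gamma/\sqrt2$.
Hence, by Lemma \ref{lem:hoeffding},
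\[
  \Pbb_\Dn\big(y_0g_\Dn(x_0)\leq0\big)\leq2\exp\Big(-\frac{n\gamma^2}{32(1+M\kappa)^2}\Big)=2e^{-cn}.
\]
Almost every $x$ with $\eta(x)\neq0$ lies in $\X_1\cup\X_{-1}$, so \eqref{eq:excess} and Fubini's theorem yield
\[
  \E_\Dn\cR(\sign g_\Dn)-\cR(f^*)
  =\int|\eta(x)|\,\Pbb_\Dn\big(\sign g_\Dn(x)\neq f^*(x)\big)\,\rho_\X(dx)\leq2e^{-cn}.
\]
This proves the theorem. \qed

\section{ADDITIONAL CONTEXT ON THE ASSUMPTIONS}\label{app:context}

\subsection{Proof of Proposition \ref{prop:sharp}}

All three examples have $\cH=\R$ and $G_\varphi=\sigma=1$.
The empirical risk is convex in $\theta$ and equals $1-\theta T_n$ near zero, where $T_n=\frac1n\sum_iY_i\Phi(X_i)$.
So every minimizer $\hat\theta$ has the sign of $T_n$ when $T_n\neq0$.

\paragraph{(i)}
Let $r=a^{-1/d}$.
On $\X=[0,r]$, take $\Pbb(X\leq x)=ax^d$ and $\eta(x)=(ax^d)^{1/p}$.
Assumption \ref{ass:noise} holds with least constant $A=1$.
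Assumption \ref{ass:mass} holds because, for $d\geq1$, every subinterval of length $\varepsilon$ has mass at least $a\varepsilon^d$.
Take $M=G>1/r$ and $\Phi(x)=\min\{x-\tau,1/M\}$ with $0<\tau<1/M$.
The function $\bar g=M\Phi$ takes values in $[-1,1]$, and as $\tau\to0$,
\[
  \cR_S(\bar g)-\cR_S(g^*)=\E[\eta(X)(1-\bar g(X))]\longrightarrow\E[\eta(X)(1-MX)_+]=\Delta=\tfrac14c_*G^{-d/q}.
\]
For small $\tau$, condition \eqref{eq:original} thus holds, and $\E[Y\Phi(X)]>0$.
By the law of large numbers, $\hat\theta>0$ with probability tending to one.
On this event all of $(0,\tau)$ is misclassified, so the expected excess risk does not tend to zero.

The same distribution accounts for the remark on the weak H\"older inequality.
For $g=\ind{x>s}$ and $m=as^d\leq1$, the weak-$L^q$ distance to $g^*$ is $m^{1/q}$.
The excess hinge risk is $qm^{1/q}$, and $q<1/2$ when $p<1$.

\paragraph{(ii)}
Keep this distribution, and take $\Phi(x)=x-\tau$ with $\tau>0$ small enough that $\E[Y\Phi(X)]>0$.
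With $M$ in place of $G$, the right-hand side of \eqref{eq:original} tends to infinity as $M\to0$.
So $\bar g=0$ satisfies the condition for small $M$, while $(0,\tau)$ is again misclassified with probability tending to one.

\paragraph{(iii)}
Take $\Phi(x)=x$, $M=2$ and $0<\delta\leq1/2$.
Let $\Pbb(X=1)=1-\delta$ with $\eta(1)=1$, and let $\Pbb(X>t)=4\delta/t^2$ for $t\geq2$, with $\eta=0$ on $[2,\infty)$.
Assumptions \ref{ass:noise} and \ref{ass:mass} hold with $A=r=1$ and $a=1/2$.
The function $\bar g(x)=x$ has excess hinge risk $3\delta/2$, so \eqref{eq:original} holds for small $\delta$.
Since $\E X\leq4$, independence and Markov's inequality give
\[
  \Pbb\Big(X_1>8n,\ Y_1=-1,\ \sum_{i=2}^nX_i\leq8n\Big)\geq\frac{\delta}{16n^2}\cdot\frac12\cdot\frac12.
\]
On this event $T_n<0$, and the point $1$ is misclassified.
The expected excess risk is therefore at least $\delta(1-\delta)/(64n^2)$. \qed

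\subsection{Proof of Proposition \ref{prop:minimax}}

We use the following case of the minimax theorem of \citet{Sion1958}.
If $W$ and $C$ are convex subsets of topological vector spaces, $W$ is compact, and $F:W\times C\to\R$ is affine and continuous in each variable, then $\max_W\inf_CF=\inf_C\max_WF$.

Fix $y_0\in\Y$ and $x_0\in\X_{y_0}$.
Let $W=\{w\in L^2(\rho):0\leq w\leq1\}$, with the weak topology, and let $C=\{\theta:\norm\theta\leq M,\ y_0g_\theta(x_0)\leq0\}$.
Set $F(w,\theta)=\E[w(X,Y)(1-Yg_\theta(X))]$.
For $\theta\in C$, we have $\max_wF(w,\theta)=\cR_S(g_\theta)\geq\cR_S(g^*)+\Delta'$.
Hence a single $w$ satisfies $F(w,\theta)\geq\cR_S(g^*)+\Delta'$ for all $\theta\in C$.
This is all that the proof of Theorem \ref{thm:main} takes from Lemma \ref{lem:weight}. \qed

\end{document}
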